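# Decomposed Q-Values Can Diverge While Their Sum Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward decomposition explains the preferences of a reinforcement learning (RL) agent by learning one Q-function per reward type. For tables, convergence of these components is derived from convergence of their sum. We study how far this implication extends to shared linear features, with discount γ, constant ε-greedy exploration over m actions, and decreasing step sizes. For decomposed reward DQN it holds when γ² ≤ ε/m, provided the true components are unambiguous and representable. When γ² > ε/m and the replay memory or target period is large enough, we construct a counterexample with two reward types and three features that represent every component exactly. The sum converges to Q* from every initialization, while the components diverge from almost every one. With i.i.d. initial weights drawn from a density, half of the runs end up permanently citing a pure penalty as the reason for the optimal action. A variant that stores the greedy action with each transition has the sharp threshold γ² = 1 − ε + ε/m, for all memory sizes and target periods.

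## 1 Introduction

An agent that has learned the optimal Q-function acts correctly, but it may still give the wrong reasons for its actions. Juozapaitis, Koul, Fern, Erwig and Doshi-Velez [6] obtain reasons by splitting the reward into meaningful types and learning a Q-function for each. They state a convergence theorem for the table-based algorithm drQ, and use it to motivate drDQN, a version with function approximation, replay and a target network.

Q-learning itself can diverge under function approximation [1]. The natural extension of their theorem is therefore a conditional one: *whenever the sum converges to the optimal Q-function, the components converge to the correct values.* This would let a practitioner trust the explanations of a successfully trained agent.

We show that the conditional statement is false for linear features, even when transitions are deterministic and the correct explanation is unique and exactly representable. The failure occurs for arbitrarily small exploration rates, once the replay memory or target period is long enough.

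This construction is our main contribution. We also adapt a classical stability argument to show that its condition on the discount and exploration rate cannot be improved.

## 2 Reward Decomposition with Linear Features

Consider a finite MDP with states $S$, actions $\{1,\dots,m\}$ where $m\ge2$, discount $\gamma\in(0,1)$, and reward $R(s,a)=\sum_c R_c(s,a)$. A transition may lead to a terminal state $\bot$, after which a new episode starts from a fixed distribution. We write $Q_c^\pi$ and $V_c^\pi$ for the values of policy $\pi$ under reward type $c$.

An *instance* is such an MDP with features $\phi(s,a)$ that span $\mathbb R^d$, where $\phi(\bot,a)=0$. We require that every state be reachable from every other, allowing restarts. The agent represents type $c$ by $\phi^\top\theta_c$ and the overall Q-function by $\phi^\top\theta$, where $\theta=\sum_c\theta_c$.

An instance is *well-posed* if two conditions hold:

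- All optimal policies have the same component values $V_c^*$, and hence the same $Q_c^*$.
- For each $c$ there is a vector $\theta_c^*$ with $Q_c^*=\phi^\top\theta_c^*$.

We then put $\theta^*=\sum_c\theta_c^*$.

## 3 Learning Decomposed Values

Fix an exploration rate $\epsilon\in(0,1)$. The greedy action is taken with probability $p$ and each other action with probability $q$, where
$$q=\epsilon/m,\qquad p=1-\epsilon+\epsilon/m .$$
Ties go to the lowest action index. Let $N$ be the memory size, $k$ the batch size and $K$ the target period. A bar denotes a target copy, so $\bar\theta_c^t=\theta_c^{K\lfloor t/K\rfloor}$.

Step sizes $\alpha_t\in(0,1]$ are *admissible* if they are deterministic and nonincreasing, $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\alpha_{t+1}/\alpha_t\to1$. This includes $(t+1)^{-a}$ for $1/2<a\le1$.

> **Algorithm 1: Linear decomposed reward DQN.** For $t=0,1,\dots$:
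>
> 1. Take an ε-greedy action $a_t$ and store $(s_t,a_t,\vec r_t,s'_t)$. Keep the last $N$ transitions.
> 2. Draw a batch $B_t$ of $k$ indices independently and uniformly from the memory.
> 3. With $\phi_j=\phi(s_j,a_j)$ and $\phi^+_{j,t}=\phi(s'_j,a^+_{j,t})$, update every type:
> $$\theta_c^{t+1}=\theta_c^t+\frac{\alpha_t}{k}\sum_{j\in B_t}\phi_j\left(r_{j,c}+\gamma(\phi^+_{j,t})^\top\bar\theta_c^t-\phi_j^\top\theta_c^t\right).\tag{1}$$

**drDQN [6].** The action $a_t$ is ε-greedy for $\theta^t$, and the target action $a^+_{j,t}$ is greedy for $\bar\theta^t$. Summing (1) over types shows that $\theta^t$ follows ordinary linear DQN.

**Logged drDQN.** In this variant, the greedy action at $s'_j$ is computed from $\theta^j$ and stored with transition $j$. It serves as $a^+_{j,t}$ at every replay. It is also the action favored by ε-greedy at time $j+1$, unless a new episode starts, in which case the current parameters are used. With $N=k=K=1$ and one-hot features, this is drQ.

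For both algorithms, we call the sequence of transitions, batches and target actions the *run*. Its law depends on the initialization only through the sum $\theta^0$.

**Divergence of the Components.** The sum controls the run, so an error in the sum can change the agent's behavior in a way that corrects the error. Component errors that cancel in the sum get no such feedback. Our construction uses this feedback to hold the sum near a boundary between two greedy policies. There, data collected under one policy are replayed with targets from the other, and the cancelling errors grow.

**Theorem 1.** *For every $\gamma,\epsilon\in(0,1)$ and $m\ge2$ there is a number $K_0$ with the following property. Fix $N,k,K\ge1$, and suppose that either*

*(a) the algorithm is drDQN, $\gamma^2>q$ and $\max(N,K)\ge K_0$; or*

*(b) the algorithm is drDQN or logged drDQN, and $\gamma^2>p$.*

*Then there is a well-posed instance with two reward types, three features and deterministic transitions within episodes, such that for all admissible step sizes:*

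1. *From every initialization, $\theta^t\to\theta^*$ almost surely (a.s.).*
2. *From Lebesgue-almost every initialization, a.s. for both types $c$,*
$$\liminf_{t\to\infty}\frac{\log\|\theta_c^t\|}{\sum_{i<t}\alpha_i}>0 .$$

**Sharpness.** When the target action is also taken often enough, the usual stability argument for temporal-difference learning applies to each component. This covers exactly the remaining discounts.

**Theorem 2.** *Suppose the algorithm is drDQN and $\gamma^2\le q$, or it is logged drDQN and $\gamma^2\le p$. For all $N,k,K$, instances, initializations and admissible step sizes, every $\theta_c^t$ is a.s. bounded. If the instance is well-posed, then a.s. on the event $\theta^t\to\theta^*$ we have $\theta_c^t\to\theta_c^*$ for every $c$.*

Both theorems are proved in Section 5. Reducing exploration shrinks the safe range of discounts for drDQN but enlarges it for the logged variant. For $\gamma\ge1/\sqrt m$, no $\epsilon\in(0,1)$ satisfies the drDQN condition.

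## 4 Consequences for Explanation

**Reversed Explanations.** Following [6], the *reward difference explanation* (RDX) for preferring one action to another is the difference of their vectors of component Q-values. The positive part MSX⁺ of the *minimal sufficient explanation* is a smallest set of positive entries that outweighs all the negative ones.

**Corollary 3.** *In the instance of Theorem 1, rewards of type 1 are never negative and rewards of type 2 are never positive. At a state $s_*$, the true RDX for action 1 over action 2 is $(2,-1)$, so $\mathrm{MSX}^+=\{1\}$. If $\theta_1^0,\theta_2^0$ are i.i.d. with a density and the step sizes are admissible, the learned RDX tends to $(+\infty,-\infty)$ or to $(-\infty,+\infty)$, each with probability $1/2$. In the second case the agent eventually always reports $\mathrm{MSX}^+=\{2\}$.*

The final exploration settings in [6] ($\gamma=0.99$, $\epsilon=0.1$, $m=4$) fall under case (b). Those experiments use other representations and the Adam optimizer, and we make no claim about them.

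**Ties.** Our instance has tied actions, but all policies have the same component Q-functions, so the correct explanation is never in doubt. The ties can also be removed at the price of arbitrarily small approximation error. Unfold each episode into a tree and give distinct tiny rewards to the last-step state-action pairs. The optimal policy becomes unique. These pairs have zero features in our construction, so the iterates do not change.

**Related Work.** The guarantees of [6], and of Lin, Lam and Fern [7] for nonlinear combinations of components, are table-based. Ties between policies with *different* outcomes are known to disturb distributional and vector-valued learning [2; 14]. That ambiguity is absent here.

The classical divergence examples [1; 13] make the Q-function or value function itself diverge. Our chain borrows their device of bootstrapping a small feature from a larger one. The proof of Theorem 2 adapts the comparison of target and behavior policies used by Melo, Meyn and Ribeiro [8]. Meyn [9] proved boundedness of linear Q-learning under a smoothed, nearly greedy policy, and Gopalan and Thoppe [4] showed that linear DQN can slide along boundaries between greedy policies. These results concern a single reward.

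The closest analogue we know is due to Bolte, Pauwels and Vaiter [3]. They give a convergent heavy-ball iteration whose accompanying derivative recursion diverges, using an initialization at a kink and an alternating choice of derivative. Here divergence holds for almost every initialization under a fixed algorithm. The idea that switching can steer one vector to zero without contracting all vectors appears in [12]. Related empirical phenomena are policy chattering and churn [5; 11], and the poor performance of learners that passively share another agent's data [10].

## 5 Proofs

We divide time into blocks of a fixed length $T$. Let $\eta_n$ be the first step size in block $n$, let $\Sigma_n=\sum_{i<n}\eta_i$, and let $E_n$ denote expectation given the history before that block. Admissibility gives $\Sigma_n\to\infty$ and $\sum\eta_n^2<\infty$, and every step size in block $n$ is $\eta_n(1+o(1))$. We use two standard consequences of martingale convergence.

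- **(F1)** If $V_n\ge0$ is adapted and integrable, and $E_nV_{n+1}\le(1-c_0\eta_n)V_n+c_1\eta_n^2$ for large $n$ with $c_0>0$, then $V_n\to0$ a.s.
- **(F2)** If $J_n$ is uniformly bounded and known at the end of block $n$, then $\sum\eta_n(J_n-E_nJ_n)$ converges a.s.

### 5.1 The Environment

Write $\theta=(y,z,w)$ and $\theta_c=(y_c,z_c,w_c)$, with unit vectors $e_y,e_z,e_w$. Unless stated otherwise, rewards are zero and all actions in a state share one feature and one successor. A *blank* state has feature 0, so replaying a transition from it changes nothing. To *exit* is to pass through blank states until the episode ends. A small constant $\sigma>0$ is chosen last.

**Chain.** A chain has states $0,\dots,L$ followed by a blank state. State 0 has feature $e_y$. In state $i\ge1$, action 1 has feature $\rho^ie_y$ and continues. The other actions have feature 0 and lead through blank states to the end of the chain. Every path takes $L+2$ steps.

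Define the *gain* of transition $j$ at time $t$ by
$$g_{j,t}=\phi_j^y\left(\gamma\phi^{+,y}_{j,t}-\phi_j^y\right),$$
where the superscript $y$ selects a coordinate. Suppose action 1 is taken with probability $\beta$ in each state $i\ge1$ and is always the target action. Then the expected sum of gains along the chain is
$$\Gamma(\beta)=(\gamma\rho-1)\sum_{i<L}(\beta\rho^2)^i-(\beta\rho^2)^L=\rho(\gamma-\beta\rho)\sum_{i<L}(\beta\rho^2)^i-1 .$$

In case (a), take $\rho=\max(q^{-1/2},\gamma/p)$. Then $\rho<\gamma/q$ and $q\rho^2\ge1$, so for large $L$,
$$\Gamma(q)\ge2,\qquad\Gamma(p)\le-1.\tag{2}$$
Set $D=0$ in this case.

In case (b), take $\rho=p^{-1/2}$, so that $\Gamma(p)\to\infty$ with $L$. Choose $L$ with $(p-q)\Gamma(p)\ge3$ and set $D=q\Gamma(p)+1$. Then
$$p\Gamma(p)-D\ge2,\qquad q\Gamma(p)-D=-1.\tag{3}$$

In both cases put $M=D+\sum_{i=0}^L\rho^{2i+1}$. It depends only on $\gamma,\epsilon,m$.

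**Push.** A push of strength $h\ne0$ has three states. The first has feature $\sigma\,\mathrm{sgn}(h)e_y$. In the second, action 1 has feature $\sigma|h|e_z$ and the others have feature $-\sigma|h|e_z$. The third is blank. We call the first transition the *pushing* transition. Let $h(j)$ be its strength if transition $j$ is pushing, and 0 otherwise.

**Switch.** Let $\Lambda=2\ln(8M)$ and $\ell=\lceil\Lambda\sqrt N\rceil$. The block Switch$(h)$ consists of $\ell$ consecutive pushes of strength $h$. It *fires* if one of its pushing transitions is sampled during its $3\ell$ steps. It *ends* at the time immediately after its last update.

Each of the first $\lceil\ell/2\rceil$ pushing transitions is in memory for at least $\min(N,\ell)$ of those steps. So, conditionally on the past,
$$\Pr(\text{the switch does not fire})\le\exp\left(-\frac{\ell\min(N,\ell)}{2N}\right)\le e^{-\Lambda/2}=\frac1{8M}.\tag{4}$$

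**Damper and Gate.** A damper is a state with feature $\sqrt D\,e_y$ followed by a blank state, so its gain is $-D$. A gate is a blank state followed by a decision state. There, action 1 has feature $-\sigma e_y$ and continues, while the others have feature 0 and exit.

**Constants.** Define, in order,
$$\kappa=\frac{p-q}2,\qquad \nu=\frac{\kappa}{8(M+1)},\qquad b_0=\frac{N^2}{2\nu},\qquad h_1=2kb_0,$$
$$h_2=2k(b_0+N\ell h_1),\qquad b_1=2N\ell(h_1+h_2),\qquad\delta=\frac{\nu}{b_1}<\frac14 .$$

**Traps.** Choose $N_0$ so that $2M(3\ell+L+2)/N\le1/2$ for all $N\ge N_0$. Let $K_0$ be at least $N_0$, and at least $3\ell+L+N$ for each $N<N_0$. The instance uses one of three traps.

| Trap | Used in | Sequence | Aligned switch |
|---|---|---|---|
| A | case (a), $N\ge N_0$ | Switch$(-h_1)$, chain, Switch$(h_2)$ | second |
| B | case (a), $N<N_0$ | Switch$(h_1)$, Switch$(-h_2)$, chain | first |
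| C | case (b) | damper, Switch$(-h_1)$, gate, Switch$(h_2)$, chain | second |

We prepend blank states so that the aligned switch ends at a multiple of $K$. When trap B is used, we have $K\ge K_0\ge3\ell+L+N$.

**Episodes.** The start state selects one of three kinds of episode.

- *Trap*, with probability $\delta$.
- *Pull*, with probability $1-2\delta$. Action 1 has feature $\sigma e_y$ and leads to a push of strength $-1$. Action 2 has feature $-\sigma e_y$ and leads to a push of strength $+1$. Any other action has feature 0 and exits.
- *Query*, with probability $\delta$. In the start state $s_*$, action 1 has feature $e_w$ and reward vector $(2,-1)$, and leads to a state with feature $\sigma e_y$. The other actions have feature 0 and exit.

Pad all episodes to a common length $T$, a multiple of $K$, so that the last $N$ states on every path are blank. Choose $\sigma$ with
$$T\sigma^2(2+h_2^2)\le\delta/4.\tag{5}$$

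Only $(s_*,1)$ has a nonzero reward, and $s_*$ occurs only as a start state. So every policy has the component Q-functions given by $\theta_1^*=2e_w$ and $\theta_2^*=-e_w$. The instance is well-posed.

Finally, multiplying all features by $\lambda>0$ is equivalent to rescaling the parameters and multiplying the step sizes by $\lambda^2$. By including this scaling in the instance, we may analyze the features above with all step sizes below any fixed positive constant.

### 5.2 One Episode

The blocks are now the episodes. At the start of an episode the target equals the current parameters, and the memory holds only blank transitions. From the second episode on, the memory is full. Each nonblank transition stays in it for $N$ steps, all inside its own episode. If each draw has weight $1/k$, the total weight of such a transition has mean 1 and is at most $N$.

Summing (1) over types gives
$$z^{t+1}=z^t\Big(1-\frac{\alpha_t}k\sum_{j\in B_t}(\phi_j^z)^2\Big).$$
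For small step sizes, $z^t$ keeps its sign and $|z^t|$ is nonincreasing. In both algorithms it follows that
$$y^{t+1}=y^t+\frac{\alpha_t}k\sum_{j\in B_t}\Big(\gamma\sigma^2h(j)|\bar z^t|+\gamma\phi_j^y\phi_{j,t}^{+,y}\bar y^t-(\phi_j^y)^2y^t\Big).$$

Let $H_n^t$, $X_n^t$ and $Z_n^t$ be the weighted sums of the strengths $h(j)$, the gains, and the terms $(\phi_j^z)^2$, over the draws of episode $n$ before time $t$. We drop the superscript for the whole episode.

If $z^0\ne0$, put $u^t=y^t/(\gamma\sigma^2|z^t|)$ and $u_n=u^{nT}$. Expanding the two recursions over at most $T$ steps gives
$$u^t=u_n+\eta_n\left[H_n^t+(X_n^t+Z_n^t)u_n\right]+o(\eta_n)(1+|u_n|),\tag{6}$$
with a deterministic bound on the $o(\eta_n)$ factor. If $z^0=0$, put $u^t=y^t$. Then (6) holds without the $H$ term and with error $o(\eta_n)|u_n|$.

The next lemma says that the expected gain is negative far from the boundary $y=0$ and positive close to it.

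**Lemma 4.** *For all sufficiently large $n$:*

1. *If $|u_n|>b_1\eta_n$, then $E_n[X_n+Z_n]\le-3\delta/4$.*
2. *If $z^0\neq0$ and $I_n=\mathbf 1\{|u_n|>b_0\eta_n\}$, then $E_nX_n\ge\delta\left(3/4-(M+1)I_n\right)$.*

*Proof.* In a trap episode define
$$Y=\sum_j\frac1N\sum_{t=j}^{j+N-1}g_{j,t},$$
where $j$ ranges over the chain and damper transitions. Then $|Y|\le M$. Each $g_{j,t}$ is determined before $B_t$ is drawn, so these transitions contribute exactly $\delta E_n[Y\mid\text{trap}]$ to $E_nX_n$.

Every other gain has magnitude at most $2\sigma^2$, and $Z_n\le T\sigma^2h_2^2$. By (5), these terms have total magnitude at most $\delta/4$. It therefore suffices to show that $E_n[Y\mid\text{trap}]$ is at most $-1$ when $|u_n|>b_1\eta_n$, and at least 1 when $z^0\ne0$ and $I_n=0$.

*Far from the boundary.* Suppose $|u_n|>b_1\eta_n$. Since $|H_n^t|\le b_1/2$, equation (6) shows that $y^t$ and $\bar y^t$ keep the sign of $u_n$ throughout the episode.

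If this sign is negative, all target features in the chain are zero. No gain in $Y$ is then positive, and chain state 0 or the damper gives $Y\le-1$.

If the sign is positive, action 1 is the target action in the chain and is taken there with probability $p$. The gate, if present, is passed with probability $q$. So the expectation of $Y$ is $\Gamma(p)$ for traps A and B, and $q\Gamma(p)-D$ for trap C. By (2) and (3) it is at most $-1$.

*Close to the boundary.* Suppose $z^0\ne0$ and $|u_n|\le b_0\eta_n$. Then (6) becomes
$$u^t/\eta_n=u_n/\eta_n+H_n^t+o(1).$$
Let $\mathcal G$ be the event that every switch entered in the episode fires. By (4), it fails with probability at most $1/(4M)$.

We have $h_1/k=2b_0$ and $h_2/k-N\ell h_1\ge2b_0$. So on $\mathcal G$, $y^t$ has the sign of the first switch from its end until the second begins. It has the sign of the second switch from the end of that switch until the episode ends. This has the following consequences on $\mathcal G$.

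- **Trap A.** The chain is traversed with $y<0$, so action 1 has probability $q$. After the second switch, $\bar y>0$ and action 1 is the target. This covers all but at most $3\ell+L+2$ of the $N$ replay times of each chain transition.
- **Trap B.** The chain is traversed with $y<0$. The target copy taken after the first switch has $\bar y>0$ and remains in use until the chain's nonblank transitions have left the memory.
- **Trap C.** The gate is reached with $y<0$, so it is passed with probability $p$. The chain is traversed and replayed with $y>0$ and $\bar y>0$. This also holds for the logged variant, because the gate and the chain each begin with a state in which the action is irrelevant.

To take expectations, realize each gate or chain decision by an independent uniform variable, with action 1 taken when the variable is at most its probability. Let $Y^\circ$ be the sum of chain and damper gains obtained from the same variables, using the probabilities just listed and target action 1 throughout.

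Its mean is $\Gamma(q)$ for traps A and B, and $p\Gamma(p)-D$ for trap C. In each case the mean is at least 2. On $\mathcal G$ we have $Y=Y^\circ$ for traps B and C, while for trap A,
$$|Y-Y^\circ|\le2M(3\ell+L+2)/N\le1/2.$$
Off $\mathcal G$ the difference is at most $2M$. Hence $E_n[Y\mid\text{trap}]\ge2-\frac12-\frac{2M}{4M}=1$. ∎

### 5.3 Proof of Theorem 1 and Corollary 3

**The Sum Converges.** In a pull episode $|H_n|\le N$, and when $u_n\neq0$,
$$E_n[H_n\mid\text{pull}]=-(p-q)\,\mathrm{sgn}(u_n).\tag{7}$$
In a trap episode $|H_n|\le b_1$, and in a query episode $H_n=0$. Thus
$$u_nE_nH_n\le-(\kappa-\nu)|u_n|\le-\kappa|u_n|/2 .$$
Squaring (6) gives
$$E_nu_{n+1}^2\le u_n^2-\kappa\eta_n|u_n|+2\eta_nu_n^2E_n[X_n+Z_n]+o(\eta_n)(|u_n|+u_n^2)+O(\eta_n^2).$$
If $z^0=0$, both terms linear in $|u_n|$ are absent.

When $|u_n|>b_1\eta_n$ we apply Lemma 4(1). Otherwise $u_n^2=O(\eta_n^2)$. In either case, for large $n$,
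$$E_nu_{n+1}^2\le(1-\delta\eta_n)u_n^2+O(\eta_n^2).$$
By (F1), $u_n\to0$ a.s. Since $|z^t|\le|z^0|$, equation (6) gives $y^t\to0$.

Pull episodes ensure $E_nZ_n\ge q\sigma^2$ for $n\ge1$. By (F2), $\sum\eta_nZ_n=\infty$ a.s., and so $z^t\to0$.

The last coordinate satisfies
$$w_c^{t+1}=(1-\omega_t)w_c^t+\omega_t\left(R_c(s_*,1)+\gamma\sigma\bar y_c^t\right),\tag{8}$$
where $\omega_t\in[0,1]$ is $\alpha_t$ times the fraction of $B_t$ coming from $(s_*,1)$. The expected weight of this pair per episode is at least $\delta q$, so (F2) gives $\sum\omega_t=\infty$ a.s. Such an averaging recursion inherits any finite or infinite limit of its input. Summing (8) over $c$ gives $w^t\to1$. This proves part 1 of the theorem.

**The Sum Stays Near the Boundary.** Assume from now on that $z^0\ne0$. Let $\psi(v)=\sqrt{v^2+b_0^2}$, and define
$$F_n=\eta_n\psi(u_n/\eta_n)=\sqrt{u_n^2+b_0^2\eta_n^2},\qquad J_n=\psi(u_n/\eta_n+H_n)-\psi(u_n/\eta_n).$$
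Since $u_n\to0$, equation (6) gives $u_{n+1}=u_n+\eta_nH_n+o(\eta_n)$ a.s. The function $\psi$ is 1-Lipschitz and $\eta_{n+1}\le\eta_n$. So $J_n$ is bounded, and a.s.
$$F_{n+1}-F_n\le\eta_nJ_n+o(\eta_n).\tag{9}$$

We have $\psi''\le1/b_0$, and $|\psi'(v)|\ge1/2$ for $|v|>b_0$. Use Taylor's formula and (7) in pull episodes, and the Lipschitz bound in trap episodes. This gives
$$E_nJ_n\le-\frac\kappa2I_n+\frac{N^2}{2b_0}+\delta b_1=-\frac\kappa2I_n+2\nu .$$
Sum (9), apply (F2), and use $F_n\ge0$. We obtain, a.s.,
$$\limsup_n\frac1{\Sigma_n}\sum_{i<n}\eta_iI_i\le\frac{4\nu}\kappa=\frac1{2(M+1)} .$$
Lemma 4(2) and (F2) now give
$$\liminf_n\frac1{\Sigma_n}\sum_{i<n}\eta_iX_i\ge\frac\delta4\quad\text{a.s.}\tag{10}$$

**The Components Diverge.** Let $\hat y=y_1-y_2$ and $\hat z=z_1-z_2$. No reward enters the updates of these coordinates, so given the run they follow a homogeneous linear recursion. Moreover, $\hat z^t$ is $\hat z^0$ times a factor in $(0,1]$ that depends only on the run. At episode boundaries we therefore have
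$$\hat y_{n+1}=\mu_n\hat y_n+\tau_n\hat z^0,\qquad\mu_n=1+\eta_nX_n+o(\eta_n),\qquad\tau_n=O(\eta_n),$$
where $\mu_n$ and $\tau_n$ depend only on the run. Our scaling of the step sizes lets us assume $\mu_n\ge1/2$ for all $n$.

Put $P_n=\prod_{i<n}\mu_i$. By (10), a.s. $P_n\ge e^{\delta\Sigma_n/5}$ for large $n$. The series $W=\sum_n\tau_n/P_{n+1}$ converges absolutely, because
$$\sum_n\eta_ne^{-\delta\Sigma_{n+1}/5}\le\int_0^\infty e^{-\delta s/5}\,ds<\infty .$$
Consequently
$$\hat y_n/P_n\to\xi:=\hat y^0+W\hat z^0 .$$

The law of $W$ depends on the initialization only through $\theta^0$. For fixed $\theta^0$ and $\hat z^0$, at most countably many values of $\hat y^0$ give $\Pr(\xi=0)>0$. By Fubini's theorem, $\xi\ne0$ a.s. for almost every initialization.

Within episode $n$ we have $\hat y^t=\hat y_n+O(\eta_n)(1+|\hat y_n|)$ and $\sum_{i<t}\alpha_i\le T\Sigma_{n+1}$. Since $y_1=(y+\hat y)/2$, $y_2=(y-\hat y)/2$ and $y^t\to0$, part 2 of the theorem follows.

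**The Explanation Reverses.** The learned RDX at $s_*$ is $(w_1^t,w_2^t)$. By (8), it tends to $(+\infty,-\infty)$ if $\xi>0$ and to $(-\infty,+\infty)$ if $\xi<0$. Exchanging $\theta_1^0$ and $\theta_2^0$ preserves the run and negates $\xi$. Under the hypothesis of Corollary 3, each sign therefore has probability $1/2$. When $\xi<0$, eventually $w_1^t<0$ and $w_2^t>|w_1^t|$, so $\mathrm{MSX}^+=\{2\}$. ∎

### 5.4 Proof of Theorem 2

**Lemma 5.** *Assume the condition on $\gamma$ in Theorem 2. Fix a function $\tilde r(s,a,s')$ and a multiple $t_0$ of $K$. Let $x^{t_0}$ be bounded and determined by the history before time $t_0$. Let $x^t$ then follow (1) along the algorithm's run, with $\tilde r_j=\tilde r(s_j,a_j,s'_j)$ in place of $r_{j,c}$. Then $x^t$ is a.s. bounded. If $E[\tilde r(s,a,s')\mid s,a]=0$ for all $(s,a)$, then $x^t\to0$ a.s.*

*Proof.* Use blocks starting at $t_0$, of length $T>N$ divisible by $K$. Below, $c_0,c_1,\dots$ are positive constants independent of $T$. If block $n\ge1$ starts at $x$, it ends at
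$$x+\eta_n(Gx+\zeta)+o(\eta_n)(1+\|x\|),$$
where, with $t$ ranging over the block,
$$G=\sum_t\frac1k\sum_{j\in B_t}\phi_j(\gamma\phi_{j,t}^+-\phi_j)^\top,\qquad\zeta=\sum_t\frac1k\sum_{j\in B_t}\phi_j\tilde r_j .$$

Put $f(s,a)=|\phi(s,a)^\top x|$, $f_j=f(s_j,a_j)$ and $f_{\max}=\max f$. For drDQN let $f_j^+=\max_af(s'_j,a)$. For the logged variant let $f_j^+$ be the value of $f$ at $s'_j$ and the stored action. In both cases $f_j^+\ge|(\phi_{j,t}^+)^\top x|$ at every replay.

For $j$ in the block with $s'_j\ne\bot$, the action defining $f_j^+$ is taken next with conditional probability at least $q$ for drDQN, and $p$ for the logged variant. By hypothesis this probability is at least $\gamma^2$. If $s'_j=\bot$, then $f_j^+=0$. Hence $\gamma^2E_n(f_j^+)^2\le E_nf_{j+1}^2$.

Now use the identity
$$\gamma f_jf_j^+-f_j^2=\tfrac12\left(\gamma^2(f_j^+)^2-f_j^2\right)-\tfrac12\left(f_j-\gamma f_j^+\right)^2 .$$
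Summed over the block, the first term on the right has expectation at most $f_{\max}^2/2$, by telescoping. The square in the second term is at least $(1-\gamma)^2f_{\max}^2$ whenever a fixed pair maximizing $f$ is visited. Every action has probability at least $q$, so by reachability the expected number of such visits is at least $c_0T$ for large $T$.

In $G$, every transition of the block has expected sampling weight 1, apart from the last $N$. Those transitions, and the at most $N$ earlier ones still in memory, change the estimate by $O(N)f_{\max}^2$. The features span $\mathbb R^d$, so $f_{\max}$ is comparable to $\|x\|$. Thus for all large $T$,
$$E_n[x^\top Gx]\le-c_1T\|x\|^2 .$$

Also $\|E_n\zeta\|\le b_T$, where $b_T=c_2T$ in general. In the mean-zero case we can take $b_T=c_2N$, since only transitions from before the block contribute.

Let $r_T=2(b_T+1)/(c_1T)$ and $V(x)=(\|x\|-r_T)_+^2$. This function has a 2-Lipschitz gradient, which vanishes for $\|x\|\le r_T$. For $\|x\|>r_T$,
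$$\frac{x^\top}{\|x\|}E_n[Gx+\zeta]\le-\frac{c_1T}2\|x\|-1 .$$
Write $V_n$ for the value of $V$ at the start of block $n$. Taylor's formula gives, for large $n$,
$$E_nV_{n+1}\le(1-c_1T\eta_n/4)V_n+O(\eta_n^2).$$
By (F1), $V_n\to0$. Changes within a block are $O(\eta_n)(1+\|x\|)$, so $\limsup_t\|x^t\|\le r_T$ a.s. In the mean-zero case $r_T\to0$ as $T\to\infty$, and the sequence $x^t$ does not depend on $T$. ∎

Taking $\tilde r=R_c$ and $t_0=0$ proves the boundedness claim of Theorem 2.

For the convergence claim, take
$$\tilde r(s,a,s')=R_c(s,a)+\gamma V_c^*(s')-Q_c^*(s,a),$$
with $V_c^*(\bot)=0$. This has conditional mean zero. In a well-posed instance, $Q_c^*(s,a)=V_c^*(s)$ for every optimal action $a$. On the event $\theta^t\to\theta^*$, all target actions are optimal from some multiple $t_0$ of $K$ onward. From then on, $\theta_c^t-\theta_c^*$ equals the sequence of Lemma 5 started at $\theta_c^{t_0}-\theta_c^*$. There are only countably many choices of $t_0$, so it tends to zero a.s. on that event. ∎

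## 6 Summary

With linear features, convergence to the optimal Q-function does not certify a decomposed explanation. For well-posed instances, constant ε-greedy exploration and admissible step sizes, the implication holds across all drDQN configurations exactly when $\gamma^2\le\epsilon/m$. For every configuration of the logged variant, it holds exactly when $\gamma^2\le1-\epsilon+\epsilon/m$.

The counterexamples depend on the configuration. For each choice of $\gamma,\epsilon,m$ with $q<\gamma^2\le p$, we leave finitely many pairs $(N,K)$ undecided for drDQN. Nonlinear networks and adaptive optimizers are not covered.
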